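# A Rebound Threshold and Exact Growth Rates for the Sustainability of Resource Consumption Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a renewable resource harvested by a network of agents. Hale, Ruf, Manzoor, and Muhammad call such a resource sustainable if its logarithm and its growth rate stay in a prescribed box, and they give a sufficient condition for short horizons. We consider strongly connected networks in which every agent uses both ecological and social information. For these we give a criterion that applies to every horizon and contains theirs, once an error in theirs is repaired. We then show that one number $R$, computed from the network, governs the long-run size of the box. If $R<1$, a single box eventually contains every solution. If $R>1$, an open set of solutions undergoes crashes whose logarithmic depth grows like $t^2$, and we find the exact peak growth constants of all four sides of the box. We settle the case $R=1$ when the response kernel of the network is nondecreasing. The depth along unbounded solutions then grows like $t\ln t$.

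## I. Introduction

A community can exhaust a shared resource during a transient, even if its equilibrium is stable. Sustainability therefore concerns whole trajectories, and one would like to know how it depends on the community's social network.

We address this question for the model of Manzoor, Rovenskaya, and Muhammad [2]. Its stability was studied for two agents in [3] and for leaderless networks in [4]. Hale, Ruf, Manzoor, and Muhammad [1] proved global stability under a balance condition on the agents' influence, and they introduced the definition of sustainability used here. Their main result, [1, Theorem 2], is a sufficient condition on the norm of the network matrix. It can hold only for horizons shorter than the reciprocal of the total ecological gain. We know of no later published criterion for this model.

We assume only that the network is strongly connected and that every agent gives positive weight to both kinds of information. Neither balance nor stability is required. There are three contributions.

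- Theorem 1 is an explicit criterion that can be met on every horizon. The criterion of [1] needs a correction, and its corrected form is a special case of ours.
- Theorem 2, the main result, attaches a *rebound coefficient* $R$ to each system. All solutions are ultimately bounded if $R<1$. If $R>1$, unbounded solutions exist, and all of them obey the same explicit growth law. The orders of growth in Theorem 1 are therefore optimal.
- Theorem 3 treats $R=1$ for nondecreasing response kernels. In that class, all solutions are ultimately bounded if and only if $R<1$.

The proofs adapt several known ideas. We reduce the model to a form of Volterra's population equation [5], and Lemma 1 is a comparison version of the phase-plane analysis for a constant kernel [6]. The definition of $R$ uses Skorokhod's reflection map [7]. Large solutions behave like a bouncing ball, much as stiff contact forces produce restitution laws in the work of Paoli and Schatzman [8], [9]. Deducing boundedness from a large-scale limit follows the fluid-limit method of queueing theory [10].

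Sections II and III give the model and the definitions. Section IV treats a prescribed horizon, and Section V treats long horizons. Section VI discusses examples, and Section VII concludes.

## II. Background and Network Model

The stock $x>0$ and the efforts $y_i\in\mathbb R$ of $n\ge2$ agents obey

$$\dot x=(1-x)x-x\sum_i y_i,\qquad \dot y_i=b_i\Big(\alpha_i(x-\rho_i)-\nu_i\sum_j\omega_{ij}(y_i-y_j)\Big).$$

Here $b_i>0$ is a sensitivity, $\rho_i>0$ is a scarcity threshold, and $\alpha_i+\nu_i=1$. The ties satisfy $\omega_{ij}\ge0$, $\omega_{ii}=0$, and $\sum_j\omega_{ij}=1$. As in [1], negative effort represents restocking. The following holds throughout.

**Assumption 1:** The graph of ties is strongly connected, and $0<\alpha_i<1$ for all $i$. △

Set $T=I-(\omega_{ij})$ and $L=\operatorname{diag}(b_i\nu_i)T$, and let $c$ be the vector of ecological gains $c_i=b_i\alpha_i$. The matrix $-L$ generates an irreducible Markov chain. Hence $e^{-Lt}$ is row-stochastic and converges exponentially to $\mathbf 1\mu^T$, where $\mu$ is the positive probability vector with $\mu^TL=0$.

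The range of $L$ is $\mu^\perp$ and its kernel is spanned by $\mathbf 1$. There is thus exactly one equilibrium $(a,y^0)$ with positive stock, and

$$a=\frac{\sum_i\mu_ic_i\rho_i}{\sum_i\mu_ic_i}.$$

This number is $e^{\gamma_0}$ in [1]. With $v=\ln(x/a)$, $w=y-y^0$, and $Y=\mathbf 1^Tw$, the system becomes

$$\dot v=a-x-Y,\qquad \dot w=c(x-a)-Lw,\qquad x=ae^v.\tag{1}$$

Define the *response kernel* and its limit by

$$g(t)=\mathbf 1^Te^{-Lt}c,\qquad k=n\mu^Tc.$$

The function $g$ is analytic, and $g-k$ and $g'$ decay exponentially. Its infimum $\underline g$ and supremum $\bar g$ satisfy

$$0<\underline c:=n\min_ic_i\le\underline g\le\bar g\le\bar c:=n\max_ic_i.$$

We write $*$ for convolution on $[0,t]$. For $\ell\ge0$, put

$$X(t)=\int_0^tx,\quad \Gamma(t)=\int_0^tg,\quad f(t)=\mathbf 1^Te^{-Lt}w(0),\quad F_\ell=a-f+(a-\ell)\Gamma .$$

Variation of constants in (1) gives

$$a-Y=F_0-g*x,\qquad \dot v=F_0-x-g*x.\tag{2}$$

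## III. Formalizing Sustainability

**Definition 1** ([1])**:** A solution is *sustainable* over $[0,t_{max}]$ for the box $S=[v_{min},v_{max}]\times[d_{min},d_{max}]$ if $(v,\dot v)\in S$ throughout that interval. △

Let $\underline v(t)$ and $\bar v(t)$ be the minimum and maximum of $v$ on $[0,t]$. Let $\underline d(t)$ and $\bar d(t)$ be those of $\dot v$. These four numbers are the sides of the smallest box for which the solution is sustainable over $[0,t]$.

**Definition 2:** The system is *permanent* if there is one bounded box that $(v,\dot v)$ eventually enters and never leaves, for every initial state. △

In a permanent system, each solution is sustainable over all horizons for a box independent of the horizon.

## IV. Sustainability over a Prescribed Horizon

### A. Preliminaries

**Lemma 1:** Let $\kappa\ge0$ and $\Phi\ge x(t_0)$ be constants. If $\dot v\le\Phi-x-\kappa(X-X(t_0))$ on $[t_0,t_1]$, then on that interval

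$$x\le\Phi,\qquad x+\kappa\big(X-X(t_0)\big)\le\Phi+\kappa.$$

*Proof:* Since $\dot x=x\dot v$, both $h=x-\Phi$ and $h=x+\kappa(X-X(t_0))-\Phi-\kappa$ satisfy $\dot h\le-xh$ and $h(t_0)\le0$. ∎

The following functions involve only linear network data and the initial state:

$$\Phi_\ell(t)=\max\Big\{x(0),\max_{[0,t]}F_\ell\Big\},\qquad D_\ell=F_0-\min\big\{(1+\Gamma)\Phi_\ell,\ (\bar g/\underline g)\Phi_0+\bar g\big\}.$$

**Lemma 2:** Solutions exist for all $t\ge0$. If $x\ge\ell\ge0$ on $[0,t]$, then

$$x(t)\le\Phi_\ell(t),\qquad \underline gX(t)\le\Phi_0(t)+\underline g,\qquad D_\ell(t)\le\dot v(t)\le F_\ell(t)-\ell.$$

*Proof:* From $g*x\ge\ell\Gamma$ we get $\dot v\le F_\ell-x$. This gives the upper bound on $\dot v$, and Lemma 1 with $\kappa=0$ gives $x\le\Phi_\ell(t)$ on $[0,t]$. From $g*x\ge\underline gX$ and Lemma 1 we get $x+\underline gX\le\Phi_0+\underline g$.

Thus $x+g*x$ is at most $(1+\Gamma)\Phi_\ell$, and also at most $(\bar g/\underline g)(\Phi_0+\underline g)$. By (2), $\dot v\ge D_\ell$. For $\ell=0$ these estimates hold unconditionally. They bound $v$, and hence $w$, on finite intervals. ∎

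### B. Overall Sustainability Bound

**Theorem 1:** Let Assumption 1 hold, let $t_{max}>0$, and set $\ell=ae^{v_{min}}$. A solution is sustainable over $[0,t_{max}]$ if

(a) $\Phi_\ell(t_{max})\le ae^{v_{max}}$;

(b) $v(0)+\int_0^tD_\ell>v_{min}$ for $0\le t<t_{max}$;

(c) $D_\ell\ge d_{min}$ and $F_\ell-\ell\le d_{max}$ on $[0,t_{max}]$.

For every horizon and initial state, these conditions hold for all sufficiently large boxes. Moreover, put

$$W=n\|w(0)\|_\infty,\quad \Lambda(t)=\max\{x(0),\,a+W+a\bar ct\},\quad \Delta(t)=W+\bar c+(\bar c/\underline c)\Lambda(t).$$

Then every solution satisfies, for all $t\ge0$,

$$v(0)-t\Delta(t)\le v(t)\le\ln\frac{\Lambda(t)}a,\qquad -\Delta(t)\le\dot v(t)\le\Lambda(t).\tag{3}$$

*Proof:* Let $t_1\le t_{max}$ be maximal with $v\ge v_{min}$ on $[0,t_1]$. If $t_1<t_{max}$, then Lemma 2 and (b) give $v(t_1)>v_{min}$, a contradiction. Lemma 2 therefore applies on the whole horizon, and (a) and (c) give the other three sides of the box.

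Large boxes satisfy (a)–(c) because $F_\ell\le F_0$, $\Phi_\ell\le\Phi_0$, and $D_\ell\ge D_0$. Finally, (3) follows from Lemma 2 with $\ell=0$, using $|f|\le W$ and $0\le\Gamma(t)\le\bar ct$. ∎

### C. Comparison with the Earlier Criterion

Write $\bar x=ae^{v_{max}}$ and $\beta=\max_ib_i\nu_i$, and set

$$\xi_1=\bar x-a,\quad \xi_2=\frac{v(0)-v_{min}}{t_{max}}-\xi_1,\quad \xi_3=d_{max}+\ell-a,\quad \xi_4=-d_{min}-\xi_1.$$

Suppose that $v_{min}<v(0)<v_{max}$, $v_{max}>0$, and $d_{min}<0<d_{max}$. Then [1, Theorem 2] asserts sustainability when

$$E:=\big(\|w(0)\|_1+t_{max}J\|c\|_1\big)e^{\beta\|T\|_1t_{max}}\le\min_i\xi_i,\tag{4}$$

with $J=\bar x-a$. This forces $t_{max}<1/\|c\|_1$.

The proof in [1] uses $|x-a|\le\bar x-a$, which can fail for a depleted stock, and the assertion can then fail too. Take $n=2$, $b_i=1/4$, $\alpha_i=1/2$, and $\rho_i=1$, so that $a=1$ and $g\equiv1/4$. Let $w(0)=0$, $v(0)=-10$, $t_{max}=1$, and $S=[-11,\ln1.1]\times[-1,1.1]$. Then $E<0.033$ and $\min_i\xi_i=0.1$. However, (2) gives $\dot v\le5/4$, so $x<10^{-3}$ on $[0,1]$. Hence $\dot v(1)\ge\frac54(1-10^{-3})>d_{max}$.

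The natural repair is to take $J=\max\{\bar x-a,\,a-\ell\}$.

**Proposition 1:** With the repaired $J$, the hypotheses of [1, Theorem 2] imply (a)–(c).

*Proof:* Since $\|e^{-Lt}\|_1\le e^{\beta\|T\|_1t}$, we have $|f|+J\Gamma\le E$ on $[0,t_{max}]$. Thus $F_\ell\le a+E$, which gives (a) and $F_\ell-\ell\le d_{max}$. By (a),

$$D_\ell\ge F_0-(1+\Gamma)\bar x\ge-\xi_1-E.$$

Now $E\le\xi_2$ gives (b), and $E\le\xi_4$ gives $D_\ell\ge d_{min}$. ∎

## V. Sustainability over Long Horizons

We now decide when the growth allowed by (3) occurs. A large solution alternates between two phases. In a long *flight*, the stock is nearly zero and $v$ follows a parabola. In a short *impact*, the stock booms and the agents raise their efforts. The rebound coefficient is the limiting ratio of the speeds $|\dot v|$ after and before an impact.

### A. The Rebound Coefficient

Consider the scalar equation

$$\Xi(t)=\max_{0\le r\le t}\big\{r-(g*\Xi)(r)\big\},\tag{5}$$

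and define

$$m=\lim_{t\to\infty}\Xi(t),\qquad R=km-1,\qquad \eta(t)=\int_0^tg(t-r)\,d\Xi(r)-1,\qquad R^*=\sup_{t\ge0}\eta(t).$$

**Lemma 3:** Equation (5) has a unique continuous solution. It is bounded, nondecreasing, and 1-Lipschitz, with $\Xi(0)=0$ and $\Xi'(0)=1$. Moreover, $\eta(t)\to R$ and

$$0\le R\le\min\Big\{\frac k{\underline g}-1,\ \int_0^\infty(k-g)_+\Big\}.\tag{6}$$

*Proof:* Replacing $\Xi$ by $\tilde\Xi$ changes the right side of (5) by at most $\bar g\int_0^t|\Xi-\tilde\Xi|$. Picard iteration therefore gives existence and uniqueness.

The solution is the running maximum of $z(t)=t-(g*\Xi)(t)$, and $z'=-\eta\le1$ with $z'(0)=1$. This gives monotonicity, the Lipschitz bound, and the behavior at zero.

For $t>0$, let $t_0\in(0,t]$ be the first time at which $z$ equals $\Xi(t)$. Then $\Xi(t_0)=\Xi(t)$ and $z'(t_0)\ge0$, so

$$\int_0^{t_0}g(t_0-r)\,d\Xi(r)\le1.$$

It follows that $\underline g\,\Xi(t)\le1$ and, by the Lipschitz bound, that $k\Xi(t)-1\le\int_0^\infty(k-g)_+$. Dominated convergence gives $\eta\to R$. If $R<0$, then $z\to\infty$, which is impossible. ∎

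For nondecreasing kernels, a linear equation suffices.

**Lemma 4:** Suppose that $g$ is nondecreasing. Let $u+g*u=1$ and $U(t)=\int_0^tu$. If $u$ has no zero, then $R=0$. If its first zero is $t_*$, then $\Xi(t)=U(\min\{t,t_*\})$ and $R=kU(t_*)-1$.

*Proof:* For the proposed $\Xi$, we have $z=U$ and $\eta=-u$ up to $t_*$. Afterwards, $\eta(t)=\int_0^{t_*}g(t-r)u(r)\,dr-1$ is nondecreasing and starts from zero. Hence $\Xi$ is the running maximum of $z$. If $u$ has no zero, then $\Xi=U$ and $\eta=-u<0$, so $R=0$. ∎

### B. Measuring the State

Below, $K$ denotes positive constants that depend only on the system parameters and may change between occurrences. Put $p=n\mu^Tw$ and $q=w-(p/n)\mathbf 1$. Then

$$\dot p=k(x-a),\qquad \dot v=a-x-p-\mathbf 1^Tq,\qquad \dot q=-Lq+\Big(c-\frac kn\mathbf 1\Big)(x-a).\tag{7}$$

Because $e^{-Lt}$ decays exponentially on $\mu^\perp$, there is $\lambda>0$ with

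$$\|q(t)\|\le Ke^{-\lambda t}\|q(0)\|+K\int_0^te^{-\lambda(t-r)}\big(x(r)+a\big)\,dr,\tag{8}$$

$$F_0(t)=-p(0)+kat+O\big(1+\|q(0)\|\big).\tag{9}$$

With $v_-=\max\{-v,0\}$, define

$$s=\sqrt{p^2+2ka\,v_-},\qquad \zeta=x+\|q\|,\qquad N=s+\zeta.$$

As a function of $(v,w)$, the size $N$ has compact sublevel sets and a positive lower bound.

**Lemma 5:** Every solution satisfies $|\dot v|+|\dot Y|\le KN$ and

$$N(t)+X(t)+\int_0^t\zeta\le K\big(N(0)+t\big).$$

*Proof:* The first estimate follows from (7). Lemma 2 and (9) bound $x$ and $X$ by $K(N(0)+t)$. Equations (7) and (8) give the same bound for $|p|$, $\|q\|$, $\int_0^t\|q\|$, and $|\dot v|$. Integrating the last one gives $v_-(t)\le K(N(0)+t)^2$. ∎

Call a state *relaxed* if $\zeta\le s^{3/4}$. In the next two lemmas, the initial state is relaxed and $M=s(0)\to\infty$. All error terms are uniform over such states. To prove this uniformity, it suffices to take any sequence of such states and establish the estimates along a subsequence.

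### C. The Flight

Let $\sigma$ be the first time at which $v\ge0$ and $p\le0$, and let

$$P(t)=\frac{(p(0)-kat)^2-M^2}{2ka}.$$

**Lemma 6:** We have $\sigma=(p(0)+M)/(ka)+o(M)$, $p(\sigma)=-M+o(M)$, and $X(\sigma)=o(1)$. On $[0,\sigma]$,

$$\zeta=O(M^{3/4}),\qquad \dot v=P'+o(M),\qquad v=P+o(M^2).$$

If $p(0)\ge0$, then also $v(\sigma)=0$ and $\|q(\sigma)\|\le K_0$, for a constant $K_0$ depending only on the system.

*Proof:* We may assume that $p(0)/M\to p_0\in[-1,1]$. We have $v(0)=P(0)+O(\ln M)$. By (2) and (9), for $t=O(M)$,

$$\dot v\le P'+O(M^{3/4}),\qquad v\le P+o(M^2).\tag{10}$$

If $p_0=-1$, set $p_1=-1$. Otherwise fix $p_1\in(-1,\min\{p_0,0\})$. Put $t_1=(p_0-p_1)M/(ka)$, which is zero in the first case.

If $|p_0|<1$, then (10) gives $v\le-\varepsilon M^2$ on $[0,t_1]$ for some $\varepsilon>0$. If $p_0=1$, the same holds on $[M/(2ka),t_1]$. Before that interval, $p\ge p(0)-kat>0$ and $\dot v\le-M/3$, so $x\le M^{3/4}e^{-Mt/3}$. In all cases $\sigma\ge t_1$, $X(t_1)=o(1)$, and $x\le M^{3/4}$ on $[0,t_1]$. Hence $p(t_1)=(p_1+o(1))M$.

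After $t_1$, as long as $v<0$, the variable $p$ decreases and (8) gives $\|q\|=O(M^{3/4})$. Thus $\dot v\ge|p_1|M/2$ during this time. It follows that $\sigma=O(M)$ and

$$X(\sigma)-X(t_1)\le\frac2{|p_1|M}\int_{-\infty}^0ae^v\,dv=o(1).$$

Consequently $p(t)=p(0)-kat+o(1)$ on $[0,\sigma]$, and (7) and (8) give the three estimates on that interval. Since $v(\sigma)=o(M^2)$, we have $P(\sigma)=o(M^2)$. Together with $p(\sigma)\le0$, this gives the formulas for $p(\sigma)$ and $\sigma$.

If $p(0)\ge0$, then $v(t_1)<0$, so $v(\sigma)=0$. Also $\sigma\ge M/(2ka)$ and $X(\sigma)=o(1)$, so (8) bounds $\|q(\sigma)\|$ by a constant. ∎

### D. The Impact

**Lemma 7:** Uniformly for $0\le t\le2\sqrt M$,

$$X(\sigma+t)=M\Xi(t)+o(M),\qquad Y(\sigma+t)=M\eta(t)+o(M),\qquad v(\sigma+t)=o(M^2).$$

Over this interval, $\max x$ and $\max\dot v$ both equal $M+o(M)$, and $\min\dot v=-R^*M+o(M)$. If $\tau$ is the first minimizer of $\zeta$ on $[\sigma+\sqrt M,\sigma+2\sqrt M]$, then

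$$\zeta(\tau)\le K\sqrt M,\qquad p(\tau)=RM+o(M),\qquad s(\tau)=RM+o(M).\tag{11}$$

*Proof:* Restart the solution at $\sigma$. On $[0,2\sqrt M]$, Lemmas 5 and 6 and Equation (9) give

$$F_0=M+o(M),\qquad N\le KM,\qquad -KM^{3/2}\le v\le K\ln M.$$

*Bounded times.* Define

$$Z(t)=\int_0^t(a-Y)=\int_0^tF_0-(g*X)(t),\qquad\text{so that}\qquad X=Z+v(0)-v.\tag{12}$$

For $r\le t$, we have $X(t)\ge X(r)\ge Z(r)-K\ln M$. If $r$ is the last time in $[0,t]$ with $v\ge0$, then

$$X(t)\le X(r)+at\le Z(r)+K\ln M+at.$$

Thus $X(t)=\max_{[0,t]}Z+o(M)$. Comparison with (5) gives, on any fixed interval,

$$|X(t)/M-\Xi(t)|\le o(1)+\bar g\int_0^t|X/M-\Xi|.$$

By Grönwall's inequality, $X/M\to\Xi$ uniformly on that interval.

*Later times.* Fix a small $\varepsilon>0$. Choose $H$ with $\Xi(H)>m-\varepsilon$ and $g\ge k-\varepsilon$ on $[H,\infty)$. For large $M$, the mean value theorem gives $t_0\in[2H,2H+1]$ with $x(t_0)\le\varepsilon M$. For $t\ge t_0$,

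$$(g*x)(t)\ge(k-\varepsilon)X(H)+\underline g\big(X(t)-X(t_0)\big).$$

The first term is at least $(1-K\varepsilon)M$ because $km\ge1$. Therefore $\dot v\le K\varepsilon M-x-\underline g(X-X(t_0))$, and Lemma 1 yields $X(t)-X(t_0)\le K\varepsilon M$. Since $\varepsilon$ is arbitrary, the estimate for $X$ holds on all of $[0,2\sqrt M]$. The estimate for $Y$ follows from (2), because $g*x=g(0)X+g'*X$ and $g'$ is integrable.

*Extreme values.* Lemma 2 bounds $x$ and $\dot v$ by $M+o(M)$. These bounds are attained up to $o(M)$, since $\Xi'(0)=1$ and $\dot v(0)=M+o(M)$.

Put $\psi=-\dot v=x+Y-a$. The estimate for $Y$ gives $\max\psi\ge R^*M-o(M)$. Conversely, if $\psi=(R^*+2\varepsilon)M$ and $M$ is large, then $x\ge\varepsilon M$ and

$$\dot\psi=-x\psi+\dot Y\le-2\varepsilon^2M^2+KM<0.$$

As $\psi(0)<0$, this level is never reached.

*The final state.* Lemma 5 gives $\int_0^{2\sqrt M}\zeta\le KM$, which bounds $\zeta(\tau)$. The rest of (11) follows from $p=p(0)+kX-kat$, $v=o(M^2)$, and $R\ge0$. ∎

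We call the passage from a relaxed state to the state at $\tau$ a *cycle*. It takes time at most $KM$. If $R>0$ and $M$ is large, it ends in a relaxed state.

### E. The Sustainability Threshold

One more lemma connects arbitrary states to relaxed ones.

**Lemma 8:** (a) If $N(t_0)=M$ is sufficiently large, then within time $\sqrt M$ the solution either has $N\le M/2$ or reaches a relaxed state with $M/4\le s\le KM$.

(b) Suppose that, whenever $N(t_0)\ge M_1$ along a solution, $N$ falls to $N(t_0)/2$ within time $K_1N(t_0)$. Then eventually $N\le K(1+K_1)M_1$.

*Proof:* (a) By Lemma 5, some time in $[t_0,t_0+\sqrt M]$ has $\zeta\le K\sqrt M$ and $s\le KM$. If $s<M/4$, then $N\le M/2$. Otherwise the state is relaxed.

(b) Finitely many halvings bring $N$ below $M_1$. If $N(t)>M_1$ at a later time, let $t_0<t$ be the last preceding time with $N=M_1$. Then $t-t_0\le K_1M_1$, and Lemma 5 applies. ∎

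**Theorem 2:** Let Assumption 1 hold.

(i) If $R<1$, the system is permanent.

(ii) If $R>1$, there is a bounded box such that every solution either eventually stays in it or satisfies

$$\limsup_{t\to\infty}\frac{-\underline v(t)}{t^2}=\frac{ka(R-1)^2}{8R},$$

$$\limsup_{t\to\infty}\frac{ae^{\bar v(t)}}t=\limsup_{t\to\infty}\frac{\bar d(t)}t=\frac1{R^*}\limsup_{t\to\infty}\frac{-\underline d(t)}t=\frac{ka(R-1)}{2R}.$$

In the second case, the four corresponding lower limits are positive. The initial states giving the second case form an open set. For each $w(0)$, this set includes all sufficiently negative $v(0)$.

*Proof:* (i) Fix $R'\in(R,1)$, and let $N(t_0)=M$ be large. By Lemma 8(a), either $N$ halves or the solution reaches a relaxed state with $M/4\le s\le KM$. By (11), a cycle from such a state multiplies $s$ by at most $R'$ and ends with $\zeta\le K\sqrt M$. If the new $s$ is at least $M/4$, the state is relaxed and we repeat. Otherwise $N\le M/2$.

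The cycle durations are bounded by a geometric series with sum $O(M)$. Lemma 8(b) therefore gives an ultimate bound on $N$ that is independent of the solution. This bounds $v$ and $\dot v$.

(ii) Choose $M_0$ so that a cycle from any relaxed state with $s\ge M_0$ ends in a relaxed state and multiplies $s$ by at least $(1+R)/2$. By Lemma 8, all solutions that never visit such a state obey a common ultimate bound.

Every other solution performs infinitely many consecutive cycles. Let cycle $j$ start at time $\tau_j$ with $s=s_j$. Then $s_j\to\infty$, and Lemmas 6 and 7 give

$$\frac{s_{j+1}}{s_j}\to R,\qquad \frac{p(\tau_j)}{s_j}\to1,\qquad \tau_{j+1}-\tau_j\sim\frac{2s_j}{ka}.$$

Put $\gamma=1/(R-1)$. The Stolz–Cesàro theorem gives $\tau_j\sim2\gamma s_j/(ka)$.

Write times in flight $j$ as $t=\tau_j+2\theta s_j/(ka)$, with $0\le\theta\le1+o(1)$. By Lemma 6, we have $x/t=o(1)$ and

$$\frac{-v}{t^2}=\frac{ka}2\,\frac{\theta(1-\theta)}{(\theta+\gamma)^2}+o(1),\qquad \frac{\dot v}t=\frac{ka}2\,\frac{2\theta-1}{\theta+\gamma}+o(1).$$

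The first leading term is largest at $\theta=\gamma/(1+2\gamma)$, where it equals

$$\frac{ka}{8\gamma(1+\gamma)}=\frac{ka(R-1)^2}{8R}.$$

With $\chi=ka(R-1)/(2R)$, the second increases from $-R\chi$ to $\chi$ on $[0,1]$.

During impact $j$, we have $t\sim\tau_{j+1}\sim s_j/\chi$. By Lemma 7, $v/t^2\to0$ there, the maxima of $x/t$ and $\dot v/t$ tend to $\chi$, and the minimum of $\dot v/t$ tends to $-R^*\chi$. Since $R^*\ge R$, the four upper limits follow. Passing to running extrema does not change them. The lower limits are positive because running extrema are monotone and $\tau_{j+1}/\tau_j\to R$.

Such a solution eventually satisfies the open conditions $s>M_0$ and $\zeta<s^{3/4}$, so nearby solutions do too. For fixed $w(0)$, these conditions hold initially when $v(0)$ is sufficiently negative. ∎

Part (ii) shows that the orders $t^2$, $\ln t$, and $t$ in (3) cannot be improved in general. At $R=1$ the leading terms in (11) balance, and a logarithmic correction decides the outcome for nondecreasing kernels.

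**Theorem 3:** Let Assumption 1 hold, and let $g$ be nondecreasing. If $R=1$, there is a bounded box such that every solution either eventually stays in it or satisfies

$$\lim_{t\to\infty}\frac{-\underline v(t)}{t\ln t}=\frac k8.$$

For each $w(0)$, the second case occurs for all sufficiently negative $v(0)$. Consequently, a system with nondecreasing $g$ is permanent if and only if $R<1$.

*Proof:* The argument is given in the Appendix. ∎

## VI. Examples and Discussion

### A. Star Networks

Let $n\ge3$. A hub listens equally to $n-1$ leaves, and each leaf listens only to the hub. Take $b_i\nu_i=\epsilon/2$ and $\rho_i=a$ for all $i$. For $h\in(1/n,1)$, give the hub the gain $\epsilon h$ and each leaf the gain $\epsilon(1-h)/(n-1)$.

The hub and leaf entries of $e^{-Lt}c$ approach their midpoint at rate $\epsilon$. Hence

$$g(t)=\epsilon\big(1+\varrho^2(1-e^{-\epsilon t})\big),\qquad \varrho=\sqrt{\frac{(n-2)(nh-1)}{2(n-1)}}.$$

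This kernel is increasing, and $u(t)=e^{-\epsilon t}\cos(\epsilon\varrho t)$. Lemma 4 gives

$$R=\varrho\,e^{-\pi/(2\varrho)}.$$

For $h=1/2$, we find $R\approx0.965$ at $n=20$ and $R\approx1.014$ at $n=21$. These stars are therefore permanent exactly when $n\le20$. For $n\ge21$, some $h<1/2$ gives $R=1$, so all three regimes occur.

The linearization at the equilibrium has characteristic polynomial

$$(z+\epsilon/2)^{n-2}\big(z^3+(\epsilon+a)z^2+2a\epsilon z+a\epsilon k\big).$$

By the Routh–Hurwitz test, the equilibrium is locally stable if $2a>\epsilon(\varrho^2-1)$, and unstable if the reverse strict inequality holds. With $h=1/2$, the 21-agent star is thus locally stable but not permanent for small $\epsilon$. The 20-agent star is permanent but unstable for large $\epsilon$. Neither property implies the other, which supports the distinction between stability and sustainability drawn in [1].

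### B. Sensitivity and Social Weight

The coefficient $R$ does not involve the scarcity thresholds. It is also unchanged when all sensitivities are multiplied by $\delta>0$, because $g(t)$ becomes $\delta g(\delta t)$ and $\Xi(t)$ becomes $\Xi(\delta t)/\delta$. When $R>1$, a uniform reduction of sensitivity lowers the growth constants in Theorem 2 but cannot make the system permanent.

A sufficiently large social weight does make it permanent. Following [1], set $\alpha_i=1/(1+\delta\theta_i)$ with fixed $\theta_i>0$, and let $\delta\to\infty$. Then $c\to0$, while $L$ tends to the irreducible Laplacian $\operatorname{diag}(b_i)T$. The exponential convergence of $e^{-Lt}$ is therefore uniform for large $\delta$, and $\int_0^\infty|k-g|\to0$. By (6), $R\to0$.

## VII. Conclusion

Under Assumption 1, sustainability can be certified on any horizon, and the rebound coefficient determines whether the required box can grow without bound whenever $R\ne1$. We have not decided the case $R=1$ for kernels that fail to be nondecreasing, and the ultimate box in Theorem 2(i) is not explicit. The growing oscillations involve negative efforts, so a model that forbids restocking would need a separate analysis.

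## Appendix

Assume that $g$ is nondecreasing and $R=1$. We use $u$, $U$, and $t_*$ from Lemma 4. By (6), $g$ is not constant, so analyticity gives $g'>0$ outside a discrete set. It follows that $u'(t_*)=-(g'*u)(t_*)<0$. Also, $\eta$ is negative before $t_*$, and positive and increasing after $t_*$.

Call a state an *arrival of size $M$* if $v=0$, $p=-M$, and $\|q\|\le K_0$. For large $M$, such a state is relaxed and has $\sigma=0$.

**Lemma 9:** As $M\to\infty$, an arrival of size $M$ is followed, after time $(2+o(1))M/(ka)$, by an arrival of size

$$M'=M+\big(k/2+o(1)\big)\ln M.$$

*Proof:* Put $t_1=t_*+1$. On $[0,t_1]$, we have $F_0=M+O(1)$ and $F_0'=O(1)$. The solution of $\phi+g*\phi=\psi$ is $\phi=\psi+u'*\psi$. By (12), $X+g*X=Mt-v+O(1)$, and so

$$X=MU-v-u'*v+O(1),\qquad Z=MU-u'*v+O(1).\tag{13}$$

*The peak of $Z$.* Lemma 7 gives $\dot Z=-M\eta+o(M)$. Hence the first zero $\hat t$ of $\dot Z$ tends to $t_*$. On $[0,\hat t]$ we have $\dot x=x(\dot Z-x)\ge-x^2$, so $-K\le v\le\ln M+K$.

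For each fixed $t\in(0,t_*)$, there is $\varepsilon>0$ with $\dot Z\ge\varepsilon M$ on $[0,t]$. Comparison with the logistic equation gives $x(t)\ge\varepsilon M/2$ for large $M$. Thus $v(t)/\ln M\to1$, and dominated convergence gives

$$-\frac{(u'*v)(\hat t)}{\ln M}\to u(0)-u(t_*)=1.$$

By (13), $X=MU+O(\ln M)$ on $[0,\hat t]$. On that interval, therefore,

$$\dot Z=F_0-g(0)X-g'*X=Mu+O(\ln M).$$

Since $u'(t_*)<0$, we obtain $\hat t-t_*=O(M^{-1}\ln M)$, and so $MU(\hat t)=Mm+o(1)$. Equation (13) now yields

$$Z(\hat t)=Mm+(1+o(1))\ln M.$$

*The accumulated stock.* We have $\ddot Z=F_0'-g(0)x-g'*x$. By Lemma 7 and integration by parts, $(g'*x)/M$ converges uniformly on $[0,t_1]$ to $\int_0^tg'(t-r)\,d\Xi(r)$. This limit is continuous and positive for $t>0$. Hence

$$-KM\le\ddot Z\le-M/K\qquad\text{on }[t_*/2,t_1].$$

Also, $Z$ increases on $[0,t_*/2]$. Therefore $\int_0^{t_1}e^Z$ lies between two positive constant multiples of $M^{-1/2}e^{Z(\hat t)}$.

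From $\dot X=ae^{Z-X}$ we get $e^{X(t)}=1+a\int_0^te^Z$. It follows that

$$X(t_1)=Mm+\big(\tfrac12+o(1)\big)\ln M,\qquad p(t_1)=M+\big(\tfrac k2+o(1)\big)\ln M.$$

Moreover, $v(t_1)=Z(t_1)-X(t_1)$ lies in $[-KM,0)$.

*The return.* On $[t_1,\tau]$, Lemma 7 gives $\dot v\le-\eta(t_1)M/2$, so $X(\tau)-X(t_1)=o(1)$. By (11) and Lemma 6, the next flight ends in an arrival at time $\sigma'=(2+o(1))M/(ka)$, with $X(\sigma')-X(t_1)=o(1)$. From (7),

$$\frac d{dt}\big(p^2-2kav\big)=2kpx+2ka\big(x-a+\mathbf 1^Tq\big).$$

By Lemma 5, the integral of the right side over $[t_1,\sigma']$ is $O(M)$. Hence $M'^2=p(t_1)^2+O(M)$, and $M'=p(t_1)+O(1)$. ∎

*Proof of Theorem 3:* By Lemmas 6 and 7, a relaxed state with $s\ge M_0$ leads to a large arrival after one cycle and one flight, provided $M_0$ is large. Solutions that never visit such a state obey a common ultimate bound by Lemma 8. For fixed $w(0)$, every sufficiently negative $v(0)$ gives such a state.

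After a large arrival, Lemma 9 gives arrivals of sizes $M_j\to\infty$ at times $\sigma_j$, with

$$\frac{M_{j+1}^2}{\ln M_{j+1}}-\frac{M_j^2}{\ln M_j}\sim kM_j,\qquad \sigma_{j+1}-\sigma_j\sim\frac{2M_j}{ka}.$$

The Stolz–Cesàro theorem gives $M_j^2/\ln M_j\sim k^2a\sigma_j/2$. Thus $M_j^2\sim(k^2a/4)\,\sigma_j\ln\sigma_j$ and $\sigma_{j+1}/\sigma_j\to1$. By Lemmas 6 and 7, the maximum of $-v$ on $[\sigma_j,\sigma_{j+1}]$ is asymptotic to $M_j^2/(2ka)$. This gives the limit $k/8$. The final assertion follows by combining this case with Theorem 2. ∎

## References

[1] M. T. Hale, S. F. Ruf, T. Manzoor, and A. Muhammad, "Stability and sustainability of resource consumption networks," arXiv:1901.03211, 2019.

[2] T. Manzoor, E. Rovenskaya, and A. Muhammad, "Game-theoretic insights into the role of environmentalism and social-ecological relevance: A cognitive model of resource consumption," *Ecological Modelling*, vol. 340, pp. 74–85, 2016.

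[3] T. Manzoor, E. Rovenskaya, A. Davydov, and A. Muhammad, "Learning through fictitious play in a game-theoretic model of natural resource consumption," *IEEE Control Systems Letters*, vol. 2, no. 1, pp. 163–168, 2018.

[4] S. F. Ruf, M. T. Hale, T. Manzoor, and A. Muhammad, "Stability of leaderless resource consumption networks," in *Proc. 57th IEEE Conference on Decision and Control*, 2018, arXiv:1804.04217.

[5] R. K. Miller, "On Volterra's population equation," *SIAM Journal on Applied Mathematics*, vol. 14, pp. 446–452, 1966.

[6] K. G. TeBeest, "Numerical and analytical solutions of Volterra's population model," *SIAM Review*, vol. 39, pp. 484–493, 1997.

[7] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," *Theory of Probability and Its Applications*, vol. 6, pp. 264–274, 1961.

[8] L. Paoli and M. Schatzman, "Mouvement à un nombre fini de degrés de liberté avec contraintes unilatérales: cas avec perte d'énergie," *Modélisation Mathématique et Analyse Numérique*, vol. 27, pp. 673–717, 1993.

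[9] L. Paoli and M. Schatzman, "Penalty approximation for non smooth constraints in vibroimpact," arXiv:math/0004054, 2000.

[10] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Annals of Applied Probability*, vol. 5, pp. 49–77, 1995.
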